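\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}

\title{Minimax Inference in Dense Gaussian Linear Models with a Known Graph and Neighborhoods Larger than the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

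\begin{document}
\maketitle

\begin{abstract}
A coefficient of a dense linear model can be estimated by regressing the response on the target covariate and its neighbors in the conditional independence graph. We study what is possible when the neighborhood is too large for this regression. The $p$ covariates are Gaussian with an unknown, well-conditioned covariance matrix, a graph containing their conditional independence graph is given, and the response has bounded variance. There are $n$ responses and $M\ge n$ covariate vectors, and $\log p$ is at most a small multiple of $M$.

Let the target be adjacent to every other covariate, so that both nuisance regressions are dense. If the degeneracy of the graph (the largest minimum degree of a subgraph) is at most a small multiple of $M$, the minimax squared error has order $\min\{1,1/n+p/(nM)\}$. Neither bounded degrees nor decomposability is needed. In every graph, a target with $s$ neighbors that lies in $t$ triangles has minimax squared error at least of order $\min\{1,1/n+s/(nM)+t/(nM^2)\}$. Hence, for $p=o(nM)$, degeneracy $O(M)$ is necessary for the first rate to hold on all subsets of the controls. The lower bound is also attained at every vertex when the treewidth is at most a small multiple of $M$. Honest confidence intervals have the corresponding lengths. Our main tool is an exactly unbiased estimator of the precision matrix that applies to non-decomposable graphs with degrees above the sample size.
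\end{abstract}

\section{Introduction}

Genomic studies often record tens of thousands of covariates on a few hundred subjects, and many traits respond weakly to a large share of them (Boyle et al., 2017). The regression vector is then dense. Dependence among the covariates may be better understood, through genomic position or pathway structure. Yet the covariate of greatest interest, such as a master regulator or an exposure, may be linked to nearly all the others.

Three lines of work bear on this setting. The first uses sparsity of the target's row of the precision matrix. Zhu and Bradic (2018) gave tests of this kind for dense models. Bradic et al.\ (2022) found the minimax rate $n^{-1/2}+s\log(p)/n$ when the row has $s\le p^a$ nonzero entries at unknown positions, with $a<1/2$. Chen and Zhang (2023) studied the gain from unlabeled data. Liang et al.\ (2022) based inference on a small regression containing the estimated neighbors of the target. Xiong et al.\ (2026), our starting point, developed that idea for dense coefficients under the name Neighborhood-Localized Nested Regression (NLNR). Their conditions ensure that the neighborhood is recovered exactly and has $o(\sqrt n)$ elements.

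The second line assumes no sparsity. Chen et al.\ (2024) obtain root-$n$ inference for $p\asymp n$ when the covariance matrix is known or its sample version is invertible. Lu (2026) studies linear functionals when $p>n$ and the covariance matrix is unknown and unstructured. For such designs, Kong and Valiant (2018) show that consistent estimation of the noise variance needs $p^{1-o(1)}$ observations.

The third line concerns Gaussian graphical models with few observations. The maximum likelihood estimator exists once the sample size exceeds the treewidth (Buhl, 1993). Gross and Sullivant (2018) related this question to rigidity theory. They showed that exceeding the degeneracy suffices, both for that estimator and for the score matching estimator (Hyv\"arinen, 2005; Forbes and Lauritzen, 2015). These are existence results and give no error bounds. Unbiased estimators of the precision matrix are available for decomposable graphs (Wiesel et al., 2010), and by nodewise least squares when all degrees are below the sample size.

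The analysis of NLNR first recovers the graph and then uses only the neighborhood of the target. This raises the question of how much inference the graph itself permits. Consider
\begin{equation}\label{model}
\Y=\X_1\beta_1^*+\dots+\X_p\beta_p^*+\varepsilon,
\end{equation}
with $n$ labeled and $N\ge0$ unlabeled observations, and put $M=n+N$. We assume a well-conditioned Gaussian design, a Gaussian response of bounded variance, and a given graph $G$ containing the conditional independence graph of the covariates. For the upper bounds, $\log p$ is at most a small multiple of $M$. We prove four results.

\smallskip
(1) We construct Divergence-Corrected Score Matching (DCSM), an exactly unbiased estimator of the precision matrix from $m$ covariate vectors (Theorem~\ref{th:unb}). If the degeneracy and $\log p$ are at most $cm$, its total variance has the order of the Cram\'er--Rao bound. For every graph of degeneracy at least $2m$, no unbiased estimator exists (Corollary~\ref{co:unb}).

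\smallskip
(2) We derive an unbiased estimator and honest intervals for $\beta_j^*$. Their accuracy is bounded by a weighted count of paths from $j$ (Theorem~\ref{th:inf}).

\smallskip
(3) For every graph and vertex, we bound the minimax error from below in terms of the number $s_j$ of neighbors and the number of triangles at $j$ (Theorem~\ref{th:low}). In particular, no graph allows the root-$n$ rate when $s_j/M\to\infty$.

\smallskip
(4) The minimax squared error has order $\min\{1,1/n+s_j/(nM)\}$ in several broad cases (Theorem~\ref{th:rate}). One is a target adjacent to all covariates in a graph of degeneracy at most $cM$. Another is any vertex of a graph of treewidth at most $cM$. In these cases, with labeled data alone, consistency is possible exactly when $s_j=o(n^2)$, and the root-$n$ rate exactly when $s_j=O(n)$. For $p=o(nM)$, the degeneracy condition is necessary, up to its constant, for the rate to hold on all subsets of the controls (Corollary~\ref{co:nec}).

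\smallskip
Section 2 fixes notation. Section 3 presents DCSM and the resulting inference. Section 4 gives the minimax results, and Section 5 concludes. All proofs are in Appendix A.

\section{Notation}

Let $G$ be a graph on $[p]=\{1,\dots,p\}$ with $e(G)$ edges. Write $\Omega_k$ for the set of neighbors of $k$ and $\Xi_k=\{k\}\cup\Omega_k$. Put $s_j=|\Omega_j|$, and let $t_j$ be the number of edges inside $\Omega_j$. The \emph{degeneracy} $d(G)$ is the largest minimum degree of a subgraph. Equivalently, it is the least $d$ for which the vertices can be ordered so that each has at most $d$ earlier neighbors. It is at most the treewidth and at most the maximum degree, and it can be far below both.

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The $k$th column of a matrix $K$ is $K_k$.

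The data are independent copies $(x_i,y_i)$ of $(\X,\Y)$ for $i\le n$, and $N$ further independent copies of $\X$. Fix constants $\kappa>1$ and $\eta\in(0,1/4]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\kappa,\eta)$ and may change between occurrences.

\begin{assumption}\label{as}
(a) $\X\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\Theta=\Sigma^{-1}$ satisfies $\Theta_{kl}=0$ whenever $l\notin\Xi_k$.

(b) In \eqref{model}, $\varepsilon$ is centered Gaussian and independent of $\X$, and $0<\var(\Y)\le1$.
\end{assumption}

The graph $G$ and the bound $\kappa$ are known. Nothing is assumed about the sparsity of $\beta^*$, and edges of $G$ may carry weak or zero entries of $\Theta$.

\section{The DCSM Framework}

With $\xi=\E(\X\Y)$ we have $\beta_j^*=\Theta_j^\top\xi$. When $\Theta$ is known, this identity gives a root-$n$ estimator (Bradic et al., 2022). A column with many more than $M$ free entries cannot be estimated consistently. It can, however, often be estimated without bias, and the errors then average out in the inner product with $\xi$. In Sections 3.1 and 3.2, $X$ is an $m\times p$ matrix whose rows are independent copies of $\X$.

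\subsection{Vertex Loads}

A regression with $m$ observations can absorb about $m$ neighbors. The remaining edges at a vertex have to be estimated from their other endpoints. The next definition records the cost. Here $\Lambda=\Lambda(\kappa,\eta)\ge4/\eta$ is a constant fixed in the proof of Lemma~\ref{le:rig}.

\begin{definition}
A vector $w\in[1,\infty]^p$ is a \emph{load} if every vertex $k$ has a set $U_k\subseteq\Omega_k$ such that
\begin{equation}\label{load}
|\Omega_k\setminus U_k|\le(1-\eta)m,\qquad w_k\ge1+\frac{\Lambda}{m}\sum_{l\in U_k}w_l .
\end{equation}
\end{definition}

This is a trimmed version of the centrality index of Katz (1953).

\begin{lemma}\label{le:load}
(a) If at most $(1-\eta)m$ neighbors of $j$ have degree above $(1-\eta)m$, there is a load with $w_j=1+\Lambda s_j/m$.

(b) If $d(G)\le(1-\eta)m$, there is a load with $\max_kw_k\le e^{\Lambda p/m}$.

(c) If $d(G)\le m/(2\Lambda)$ and $m\ge\Lambda$, there is a load with
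\[
\max_kw_k\le1+2\Lambda p/m,\qquad \sum_k\sum_{l\in\Xi_k}\min(w_k,w_l)\le p+6e(G).
\]
\end{lemma}

\subsection{Unbiased Estimation of the Precision Matrix}

Fix a load $w$ and a finite level $\bar w\ge1$. Let $\cA=\{k:w_k\le\bar w\}$. Let $W$ be the diagonal matrix with $W_{kk}=1/w_k$ for $k\in\cA$ and $W_{kk}=0$ otherwise. We use two spaces of matrices.
\begin{itemize}
\item $\cS$ consists of the symmetric $p\times p$ matrices supported on the pairs $(k,l)$ with $l\in\Xi_k$ and $\{k,l\}\cap\cA\ne\emptyset$. It has the Frobenius inner product. The orthogonal projection from all $p\times p$ matrices onto $\cS$ is $\cP$.
\item $\cH$ consists of the $m\times p$ matrices whose columns outside $\cA$ vanish. It has the Hilbert norm $\|H\|_w^2=\sum_{k\in\cA}w_k\|H_k\|^2$.
\end{itemize}
Define $J_X:\cH\to\cS$ by $J_XH=\cP(X^\top H)$. Its adjoint is $J_X^*K=XKW$. Put $L_X=J_XJ_X^*$. For $B\in\cS$, let $F^B(X)=J_X^*L_X^{-1}B$. The DCSM estimator is the matrix $\widehat\Theta\in\cS$ determined by
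\begin{equation}\label{dcsm}
\langle\widehat\Theta,B\rangle=\dv F^B(X)=\sum_{i\le m}\sum_{k\in\cA}\frac{\partial F^B_{ik}}{\partial X_{ik}},\qquad B\in\cS .
\end{equation}
It can be computed in polynomial time from formula \eqref{deriv} below, with $\tau=0$.

\begin{remark}
View the columns of $X$ as points in $\mathbb R^m$. Then $J_X$ is a rigidity operator, and $F^B$ is the smallest motion that changes the inner products along the edges at the rates $2B$. If $L_X^{-1}$ is held fixed during differentiation, \eqref{dcsm} gives $mL_X^{-1}W$, a weighted score matching estimator. The other terms remove its bias exactly. The integration by parts behind this is classical (Hudson, 1978; Nualart, 2006). The difficulty is to control $L_X^{-1}$ when many neighborhoods have singular Gram matrices.
\end{remark}

\begin{theorem}\label{th:unb}
Suppose that Assumption~\ref{as}(a) holds and $\log(ep\bar w)\le cm$. Then $L_X$ is almost surely invertible, and for every $B\in\cS$,
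\[
\E\langle\widehat\Theta,B\rangle=\langle\Theta,B\rangle,\qquad
\var\langle\widehat\Theta,B\rangle\le\frac Cm\sum_{k,l}B_{kl}^2\min(w_k,w_l).
\]
\end{theorem}

Sums of this form run over the pairs allowed in $\cS$. For every graph, the theorem identifies the sample size needed for unbiased estimation, up to a constant factor and an additive term of order $\log p$.

\begin{corollary}\label{co:unb}
Consider the model of Assumption~\ref{as}(a) with $m$ observations.

(a) If $d(G)+\log(ep)\le cm$, some unbiased estimator of $\Theta$ has $\E\|\widehat\Theta-\Theta\|_F^2\le C\{p+e(G)\}/m$. This is the order of the Cram\'er--Rao bound.

(b) If $d(G)\ge2m$, then $\Theta$ has no unbiased estimator.
\end{corollary}

\subsection{Inference via an Unbiased Precision Column}

\begin{algorithm}[Inference for $\beta_j^*$]\label{alg}
\leavevmode
\begin{enumerate}
\item Set aside the first $n_1=\lceil\eta n\rceil$ labeled observations. Let $X$ hold the other $m=M-n_1$ covariate vectors.
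\item Choose a load with $w_j<\infty$, compute \eqref{dcsm} with $\bar w=w_j$, and let $\hat\theta=\widehat\Theta_j$.
\item Return the mean $\hat\beta_j$ of the values $y_ix_i^\top\hat\theta$, $i\le n_1$, and their usual standard error $\hat\sigma_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:inf}
Suppose that Assumption~\ref{as} holds and $\log(epw_j)\le cm$.

(a) $\E\hat\beta_j=\beta_j^*$ and $\var(\hat\beta_j)\le Cw_j/n$. Thus $\hat\beta_j\pm\{Cw_j/(\alpha n)\}^{1/2}$ has coverage at least $1-\alpha$.

(b) If $n\to\infty$ and $n/M\to0$, then $\hat\beta_j\pm\{z_{1-\alpha/2}\hat\sigma_j+w_j^{1/2}(nM)^{-1/4}\}$ has asymptotic coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile.

(c) If $n\to\infty$ and $nw_j/M\to0$, then $(\hat\beta_j-\beta_j^*)/\hat\sigma_j$ converges in distribution to $N(0,1)$.
\end{theorem}

\begin{remark}
The graph may come from a separate covariate sample. If, with probability $1-\delta$, it contains the true graph and has a load meeting the condition above, the interval in (a) has coverage at least $1-\alpha-\delta$. Edges at the target need not be detected, since they can all be included. The other edges are those of $\Theta_{-j,-j}$, the precision matrix of the controls after regression on $\X_j$.
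\end{remark}

\section{Minimax Rates}

Let $\mathcal R(G,j)$ be the minimax mean squared error for $\beta_j^*$ over all distributions satisfying Assumption~\ref{as}. For fixed $\alpha\in(0,1/4]$, let $\mathcal L_\alpha(G,j)$ be the least worst-case expected length of an interval with coverage at least $1-\alpha$ over this class.

\begin{theorem}\label{th:low}
For every $G$, $j$, $n\ge1$ and $N\ge0$, both $\mathcal R(G,j)$ and $\mathcal L_\alpha(G,j)^2$ are at least
\[
c\min\Bigl\{1,\ \frac1n+\frac{s_j}{nM}+\frac{t_j}{nM^2}\Bigr\}.
\]
\end{theorem}

The first two terms arise even when $\Theta_{-j,-j}$ is known to be the identity. The next theorem gives conditions under which not knowing this block costs only a constant factor.

\begin{theorem}\label{th:rate}
Fix $\gamma\ge1$. Suppose that $\log(epM)\le cM$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $d(G)\le cM$ and $p\le\gamma(M+s_j)$;
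\item[(b)] $d(G)\le(1-3\eta)M$ and $p\le\gamma M$;
\item[(c)] the treewidth of $G$ is at most $cM$;
\item[(d)] at most $(1-3\eta)M$ neighbors of $j$ have degree above $(1-3\eta)M$.
\end{enumerate}
Then, with constants depending only on $(\kappa,\eta,\gamma,\alpha)$,
\[
\mathcal R(G,j)\asymp\mathcal L_\alpha(G,j)^2\asymp\min\Bigl\{1,\ \frac1n+\frac{s_j}{nM}\Bigr\}.
\]
\end{theorem}

Case (a) covers a target whose precision row has no zeros. In case (b) every coefficient is estimable at the root-$n$ rate, although neighborhoods may exceed the sample size by any fixed factor. Since $\eta$ is arbitrary, the degeneracy in (b) may be any fixed fraction of $M$ below one.

To state the converse, let $G_0$ be any graph on the $p-1$ controls. For a set $S$ of controls, let $G_S$ be the induced graph $G_0[S]$ together with a target $j$ joined to all of $S$. Define
\[
\Delta(G_0)=\max_S\frac{\mathcal R(G_S,j)}{1/n+|S|/(nM)} .
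\]

\begin{corollary}\label{co:nec}
If $d(G_0)+\log(epM)\le cM$, then $\Delta(G_0)\le C$. For every $G_0$,
\[
\Delta(G_0)\ge c\min\{d(G_0)/M,\ nM/p\}.
\]
In particular, $\Delta(G_0)\to\infty$ if $p=o(nM)$ and $d(G_0)/M\to\infty$.
\end{corollary}

\section{Conclusion}

For well-conditioned Gaussian designs with a known graph, a small neighborhood is not necessary for informative inference in a dense linear model. Under any condition of Theorem~\ref{th:rate}, each neighbor adds an amount of order $1/(nM)$ to the minimax squared error. For a target joined to all controls, degeneracy determines whether this rate holds on every subset of them, in the sense of Corollary~\ref{co:nec}.

Our upper and lower bounds need not match outside the cases of Theorem~\ref{th:rate}. The normal limit is proved only when $nw_j=o(M)$, and the intervals for labeled data alone are conservative. We have not treated non-Gaussian designs or graphs that omit weak edges among the controls.

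\appendix
\section{Proofs}

The conditions of the form $\log(ep\bar w)\le cm$ let us assume in the upper bounds that $m$ exceeds any given constant. By \eqref{load}, every $k$ with $w_k<\infty$ satisfies
\begin{equation}\label{rowsum}
|\Xi_k|\le\sum_{l\in\Xi_k}\min(w_k,w_l)\le\{1+(1-\eta)m\}w_k+mw_k/\Lambda\le2mw_k .
\end{equation}
On $\cS$ define the norms
\[
|K|_-^2=\sum_{k\in\cA}\|K_k\|^2/w_k,\qquad |B|_+^2=2\sum_{k,l}B_{kl}^2\min(w_k,w_l).
\]
By symmetry, $|K|_-^2=\sum_{k,l}K_{kl}^2(W_{kk}+W_{ll})/2$. In each allowed pair the endpoint with the smaller load lies in $\cA$. Therefore $\langle K,B\rangle\le|K|_-|B|_+$. Also, for any $p\times p$ matrix $B$, convexity gives $|\cP B|_+^2\le2\sum B_{kl}^2\min(w_k,w_l)$, summed over allowed pairs.

\subsection{Proof of Lemma~\ref{le:load}}

For (a), give each vertex $k\ne j$ of degree at most $(1-\eta)m$ the value $w_k=1$, with $U_k=\emptyset$. Let $U_j$ consist of the neighbors of $j$ of this kind. Give $j$ the stated value and all other vertices the value $\infty$.

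For (b) and (c), order the vertices so that each has at most $d=d(G)$ earlier neighbors. Let $U_k$ be the later neighbors of $k$, and solve \eqref{load} with equality, starting from the last vertex. Then $w_k=\sum_{\ell\ge0}(\Lambda/m)^\ell P_\ell(k)$, where $P_\ell(k)$ counts increasing paths with $\ell$ edges that start at $k$. Since $P_\ell(k)\le\binom p\ell$, part (b) follows.

Choosing the last vertex and tracing the path backward gives $P_\ell(k)\le pd^{\ell-1}$ for $\ell\ge1$. This proves the first bound in (c). Likewise, the graph has at most $e(G)d^\ell$ increasing paths with $\ell+1$ edges. Hence $\sum_k\sum_{l\in U_k}w_l\le2e(G)$ and $\sum_kw_k\le p+2e(G)$, which give the second bound. \qed

\subsection{A Quantitative Rigidity Inequality}

\begin{lemma}\label{le:rig}
Under the conditions of Theorem~\ref{th:unb}, there is a random variable $\Gamma$ with $\E\Gamma^2\le C$ such that $m|K|_-^2\le\Gamma\langle K,L_XK\rangle$ for all $K\in\cS$.
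\end{lemma}

\begin{proof}
For $k\in\cA$, put $V_k=\{l\in U_k:w_l\le2w_k/(\eta\Lambda)\}$ and $O_k=\Xi_k\setminus V_k$. Since $\sum_{l\in U_k}w_l\le mw_k/\Lambda$, we have $|U_k\setminus V_k|\le\eta m/2$. Thus $|O_k|\le(1-\eta/3)m$. Moreover,
\begin{equation}\label{light}
l\in V_k\quad\Longrightarrow\quad w_l\le w_k/2,\quad l\in\cA,\quad k\in O_l .
\end{equation}
Writing $X_S$ for the columns of $X$ in $S$, define
\[
a=\min_{k\in\cA}\frac{\sigma_{\min}(X_{O_k})^2}{m},\qquad
b=\max_{k\in\cA}\frac{\|X_{V_k}\operatorname{diag}(\sqrt{w_l/w_k}:l\in V_k)\|^2}{m}.
\]

\emph{Deterministic step.} Fix $K\in\cS$, and let $\zeta_k=\sum_{l\in O_k}K_{lk}^2/w_k$. Splitting $XK_k$ over $O_k$ and $V_k$ gives
\[
a\zeta_k\le\frac{2\|XK_k\|^2}{mw_k}+2b\sum_{l\in V_k}\frac{K_{kl}^2}{w_l}.
\]
Put $Q=\langle K,L_XK\rangle/m=\sum_{k\in\cA}\|XK_k\|^2/(mw_k)$. Let $Z_i$ be the sum of $\zeta_k$ over $k\in\cA$ with $w_k<2^i$, so that $Z_0=0$. Sum the last inequality over these $k$. By \eqref{light}, the terms $K_{kl}^2/w_l$ are distinct summands of $Z_{i-1}$. Hence $aZ_i\le2Q+2bZ_{i-1}$.

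Let $T=\lfloor\log_2\bar w\rfloor+1$. By \eqref{light} again, $|K|_-^2=Z_T+\sum_{k\in\cA}\sum_{l\in V_k}K_{kl}^2/w_k\le2Z_T$. The desired inequality therefore holds with
\[
\Gamma=\frac4a\sum_{i=0}^{T-1}\Bigl(\frac{2b}{a}\Bigr)^i .
\]

\emph{Moments.} Let $Z$ be a standard Gaussian $m\times s$ matrix and $D$ a fixed matrix. For $x>0$,
\[
\pr\Bigl\{\frac1{\sigma_{\min}(Z)}\ge\frac{e\sqrt m\,x}{m-s+1}\Bigr\}\le x^{-(m-s+1)},\qquad
\pr\{\|ZD\|>\|D\|_F+(\sqrt m+x)\|D\|\}\le e^{-x^2/2}.
\]
The first bound, for $2\le s\le m$, is due to Chen and Dongarra. The second combines Gordon's inequality with Gaussian concentration. See Halko et al.\ (2011, Section 10 and Appendix A).

Take $q=\eta m/12$. By assumption, $q\ge\max\{\log(2p),4T\}$. Apply the first bound with $s=\lfloor(1-\eta/3)m\rfloor$, noting that extra columns only decrease $\sigma_{\min}$. It gives $\E\{m/\sigma_{\min}(X_{O_k})^2\}^q\le2\{\kappa(3e/\eta)^2\}^q$. A maximum over $p$ vertices increases an $L^q$ norm by at most $p^{1/q}\le e$. Hence $\|1/a\|_q\le C_1$.

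Apply the second bound with $D=\Sigma_{V_k,V_k}^{1/2}\operatorname{diag}(\sqrt{w_l/w_k})$. Here $\|D\|^2\le2\kappa/(\eta\Lambda)$ and $\|D\|_F^2\le\kappa m/\Lambda$, so $\|b\|_q\le C_2/\Lambda$. Neither $C_1$ nor $C_2$ depends on $\Lambda$. Fix $\Lambda=\max(4/\eta,4C_1C_2)$. For $i<T$ we have $2(2i+1)\le q$, so H\"older's inequality gives $\|a^{-1}(2b/a)^i\|_2\le C_12^{-i}$. Thus $\|\Gamma\|_2\le8C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unb}}

Invertibility follows from Lemma~\ref{le:rig}. To justify integration by parts, first regularize. For $\tau>0$, put
\[
R=J_X^*(L_X+\tau I)^{-1},\qquad K=(L_X+\tau I)^{-1}B,\qquad F=RB=XKW .
\]
Then $F$ is smooth in $X$, and it and its derivatives grow at most polynomially. We have $\|F\|_w^2=\langle K,L_XK\rangle\le\langle K,B\rangle\le|K|_-|B|_+$. Lemma~\ref{le:rig} therefore gives, for every $B\in\cS$,
\begin{equation}\label{Rbound}
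m|K|_-^2\le\Gamma\|F\|_w^2,\qquad \|RB\|_w^2\le\Gamma|B|_+^2/m .
\end{equation}

Since $J_X$ is linear in $X$, the derivative of $F$ in a direction $H\in\cH$ is
\begin{equation}\label{deriv}
\nabla F[H]=(I-RJ_X)(HKW)-R\,\cP(H^\top F).
\end{equation}
The operator $I-RJ_X$ is a contraction on $\cH$. Let $H$ range over the orthonormal basis $w_k^{-1/2}e_ie_k^\top$, with $i\le m$ and $k\in\cA$. Using $w_k\ge1$ and \eqref{rowsum},
\begin{align*}
\sum_H\|HKW\|_w^2&=m\sum_{k,l\in\cA}\frac{K_{kl}^2}{w_kw_l}\le m|K|_-^2,\\
\sum_H|\cP(H^\top F)|_+^2&\le2\sum_{k\in\cA}\sum_{l\in\Xi_k}\|F_l\|^2\,\frac{\min(w_k,w_l)}{w_k}
\le2\sum_{l\in\cA}|\Xi_l|\,\|F_l\|^2\le4m\|F\|_w^2 .
\end{align*}
By \eqref{Rbound}, the Hilbert--Schmidt norm of $\nabla F:\cH\to\cH$ is at most $3\Gamma^{1/2}\|F\|_w$.

The density of $X$ is proportional to $\exp\{-\tr(X\Theta X^\top)/2\}$. Put $S_\tau=\langle X\Theta,F\rangle-\dv F$. Gaussian integration by parts gives
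\[
\E S_\tau=0,\qquad \E S_\tau^2=\E\tr(F\Theta F^\top)+\E\tr(\nabla F\circ\nabla F).
\]
As $F$ takes values in $\cH$, the last trace involves only the restriction of $\nabla F$ to $\cH$. It is at most the squared Hilbert--Schmidt norm for any inner product on $\cH$. Also $\tr(F\Theta F^\top)\le\kappa\|F\|_w^2$. Hence, uniformly in $\tau$,
\[
\E S_\tau^2\le\E(\kappa\Gamma+9\Gamma^2)\,|B|_+^2/m\le C|B|_+^2/m .
\]

The matrix $\Theta-\cP\Theta$ is supported on $\cA^c\times\cA^c$, where $X^\top F$ vanishes. Thus
\[
\langle X\Theta,F\rangle=\langle\Theta,J_XF\rangle=\langle\Theta,L_X(L_X+\tau I)^{-1}B\rangle .
\]
As $\tau\to0$, this identity and \eqref{deriv} show that $S_\tau\to\langle\Theta-\widehat\Theta,B\rangle$ almost surely. Boundedness in $L^2$ preserves the zero mean in the limit, and Fatou's lemma gives the variance bound. \qed

\subsection{Proof of Corollary~\ref{co:unb}}

(a) Use the load of Lemma~\ref{le:load}(c) with $\bar w=1+2\Lambda p/m$, so that $\cA=[p]$. Theorem~\ref{th:unb} gives $\var(\widehat\Theta_{kl})\le C\min(w_k,w_l)/m$, and summing proves the bound. The Fisher information in a direction $K$ is $(m/2)\tr(\Sigma K\Sigma K)\asymp m\|K\|_F^2$. The parameter has dimension $p+e(G)$, which gives the order of the Cram\'er--Rao bound.

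(b) Let $\cS$ be the space of all symmetric matrices supported on $G$ and the diagonal, with orthonormal coordinates indexed by $\nu$. Put $T=\cP(X^\top X)/2$. Some vertex set $S$ spans at least $m|S|$ edges. More than $m|S|$ coordinates of $T$ are then polynomials in the $m|S|$ entries of $X_S$, so they are algebraically dependent. Choose a nonzero polynomial $Q$ of least degree with $Q(T)\equiv0$.

Let $\psi(\Theta)=\int e^{-\langle\Theta,T\rangle}dX$. If $f$ is unbiased for $\Theta_\nu$, then $\int fe^{-\langle\Theta,T\rangle}dX=\Theta_\nu\psi(\Theta)$ near the identity in $\cS$. Differentiation under the integral is valid there. The operator $Q(-\nabla)$ annihilates both the left side and $\psi$. By the product rule, $(\partial_\nu Q)(-\nabla)\psi=0$. Thus $(\partial_\nu Q)(T)$ has mean zero on an open set of parameters. Completeness of the exponential family gives $(\partial_\nu Q)(T)\equiv0$, and minimality gives $\partial_\nu Q=0$. If this held for every $\nu$, then $Q$ would be a nonzero constant, a contradiction. \qed

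\subsection{Proof of Theorem~\ref{th:inf}}

Since $j\in\cA$, Theorem~\ref{th:unb} gives $\E\hat\theta=\Theta_j$. Taking $B=\cP(ve_j^\top)$ gives $\var(v^\top\hat\theta)\le Cm^{-1}\sum_{k\in\Xi_j}v_k^2\min(w_k,w_j)$. With \eqref{rowsum} and $\|\xi\|^2\le\kappa\var(\Y)$, this yields
\begin{equation}\label{col}
\var(\xi^\top\hat\theta)\le C\var(\Y)w_j/m,\qquad \var(\hat\theta_j)\le Cw_j/m,\qquad \E\|\hat\theta\|^2\le Cw_j .
\end{equation}
Given $\hat\theta$, the variables $y_ix_i^\top\hat\theta$ are independent, and each is a product of two jointly Gaussian variables. Their mean is $\xi^\top\hat\theta$. Their variance lies between $\var(\Y)\hat\theta^\top\Sigma\hat\theta$ and twice that amount. Since $m\ge M/2$, part (a) follows from \eqref{col} and Chebyshev's inequality.

Such products have standardized fourth moments bounded by an absolute constant. Hence $(\hat\beta_j-\xi^\top\hat\theta)/\hat\sigma_j$ is conditionally asymptotically standard normal, uniformly over $\hat\theta\ne0$. If $\hat\theta=0$, its numerator vanishes. By \eqref{col}, $\xi^\top\hat\theta-\beta_j^*=O_p[\{\var(\Y)w_j/M\}^{1/2}]$. When $n/M\to0$, this is $o_p\{w_j^{1/2}(nM)^{-1/4}\}$, proving (b). In (c), $\|\hat\theta\|\ge\hat\theta_j\ge1/\kappa-o_p(1)$. The same term divided by $\hat\sigma_j$ is then $O_p\{(nw_j/M)^{1/2}\}=o_p(1)$. \qed

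\subsection{Proof of Theorem~\ref{th:low}}

It suffices to bound $\mathcal L_{1/4}$, because $\mathcal L_\alpha\ge\mathcal L_{1/4}$ and Chebyshev's inequality gives $\mathcal L_{1/4}^2\le16\mathcal R$. For the term $1/n$, take $\Sigma=I$ and $\var(\varepsilon)=1/2$, and compare $\beta^*=0$ with $\beta^*=cn^{-1/2}e_j$. The Kullback--Leibler divergence is $c^2$. For small $c$, any interval with coverage $3/4$ contains both values with probability at least $1/4$.

Write $s=s_j\ge1$ and $t=t_j$, and let $\lambda$ be a large constant chosen last. The second and third terms need a proof only in the following cases, respectively, since otherwise an earlier term dominates up to a constant:
\[
\text{(I) } h:=s\ge\lambda M;\qquad\qquad \text{(II) } h:=t/s\ge\lambda M\ \text{ and }\ s\le nM .
\]
In both cases $M\le h$ and $s\le h^2$. We compare two mixtures, as is usual for bilinear functionals (Robins et al., 2009). We join them by a Gaussian interpolation whose derivative involves only higher derivatives of the likelihood.

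\emph{Step 1: a submodel.} Let the covariates outside $\Xi_j$ be standard normal and independent of everything else. Let $\X_j$ and $\Y$ be independent standard normal variables. For $Z=\X_{\Omega_j}$, specify a joint Gaussian law by
\[
\cov(Z,\X_j)=u,\qquad \cov(Z,\Y)=v,\qquad \cov(Z)=(I-A)^{-1}+uu^\top ,
\]
where $A$ is symmetric and supported on the edges inside $\Omega_j$. Write $\vartheta=(u,A,v)$ and $\mathcal N(\vartheta)=\max(\|u\|,\|A\|,\|v\|)$. The $Z$-block of $\Theta$ is $I-A$, and
\begin{equation}\label{betaj}
\beta_j^*=-u^\top(I-A)v .
\end{equation}
Fix $\rho=\rho(\kappa)>0$ so small that $\mathcal N\le3\rho$ implies Assumption~\ref{as} and puts the eigenvalues of the joint covariance matrix in $[1/2,2]$.

\emph{Step 2: derivatives of the likelihood.} Let $\phi_\vartheta$ be the density of the entire sample and $\mathcal C$ its covariance matrix. The derivative of a Gaussian density in a covariance direction $B$ is $\frac12\langle B,\nabla^2\phi\rangle$, where $\nabla$ acts on the data. Orthogonality of Hermite polynomials gives, for a tensor $\mathsf T$ of order $2i$,
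\[
\int\langle\mathsf T,\nabla^{2i}\phi\rangle^2/\phi\le(2i)!\,\|\mathcal C^{-1}\|^{2i}\|\mathsf T\|_F^2 .
\]
Now $\mathcal C$ is the sum of a function of $u$, a function of $A$ and a linear function of $v$. On $\{\mathcal N\le3\rho\}$, their derivatives have operator norms at most $C\sqrt M$, $C\sqrt M$ and $C\sqrt n$, from Euclidean to Frobenius norm.

Let $\mathcal D$ be a differential operator in $\vartheta$ of order at most three, with coefficient array $\mathsf t$. Suppose that all its terms have $i_1\le1$ derivatives in $u$, $i_2\le1$ in $A$ and $i_3$ in $v$. No second derivative of $\mathcal C$ then occurs in the chain rule. The Cauchy--Schwarz inequality gives
\begin{equation}\label{hermite}
\int|\mathcal D\phi_\vartheta|\le C\,M^{(i_1+i_2)/2}\,n^{i_3/2}\,\|\mathsf t\|_F\qquad\text{when }\mathcal N(\vartheta)\le3\rho .
\end{equation}

\emph{Step 3: two paths of priors.} Let $\varsigma\in(0,1)$ be a sufficiently small multiple of $\rho$, and let $r\in[0,1/2]$. Below, $f$ is any smooth compactly supported function of $\vartheta$.

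In case (I), take $A=0$ and $v=ru+\sqrt{1-r^2}\,g$, where $u$ and $g$ are independent $N(0,\varsigma^2I/s)$ vectors. Gaussian integration by parts gives
\begin{equation}\label{pathI}
\frac{d}{dr}\E_rf=\frac{\varsigma^2}{s}\,\E_r\sum_k\partial_{u_k}\partial_{v_k}f .
\end{equation}
The coefficient array has squared norm $\varsigma^4/s$. By \eqref{betaj}, $\beta_j^*$ has mean $-\varsigma^2r$ and variance at most $2/h$. Gaussian concentration gives $\pr_r(\mathcal N>\rho)\le Ce^{-ch}$. Put $\Psi=nM/s$.

In case (II), let $d_k$ be the degree of $k$ inside $\Omega_j$. At most $sh/2=t/2$ edges have both endpoint degrees below $h$. Orient each other edge away from an endpoint of larger degree. A uniformly random bipartition $(\mathcal U,\mathcal V)$ of $\Omega_j$ puts its tail in $\mathcal U$ and its head in $\mathcal V$ with probability $1/4$. So there are a bipartition and a set $\mathcal E\subseteq\mathcal U\times\mathcal V$ of at least $t/8$ edges such that
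\[
d_k\ge\max(d_l,h)\qquad\text{for all }(k,l)\in\mathcal E .
\]
Let $d_l'$ count the edges of $\mathcal E$ at $l\in\mathcal V$. Put $a_k=\varsigma^2d_k/(2t)$, $b_k=\varsigma^2/d_k$ and $\omega=\varsigma^4/(2t)$, so that $a_kb_k=\omega$ on $\mathcal E$. Take independent variables
\[
u_k\sim N(0,a_k)\ \ (k\in\mathcal U),\qquad A_{kl}=A_{lk}\sim N(0,b_k)\ \ ((k,l)\in\mathcal E),\qquad g_l\sim N(0,\omega d_l')\ \ (l\in\mathcal V),
\]
with all other entries zero. Set $v=rAu+\sqrt{1-r^2}\,g$.

Differentiating in $r$, and integrating by parts in $g_l$ and $A_{kl}$, gives
\[
\frac d{dr}\E_rf=\E_r\sum_{(k,l)\in\mathcal E}\bigl\{b_ku_k(\partial_{A_{kl}}+ru_k\partial_{v_l})\partial_{v_l}-r\omega\,\partial_{v_l}^2\bigr\}f .
\]
Integrate the term $b_ku_k\partial_{A_{kl}}\partial_{v_l}f$ by parts in $u_k$. The result is
\begin{equation}\label{pathII}
\frac d{dr}\E_rf=\E_r\sum_{(k,l)\in\mathcal E}\Bigl\{\omega\,\partial_{u_k}\partial_{A_{kl}}\partial_{v_l}
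+r\omega\sum_{l'}A_{kl'}\partial_{v_{l'}}\partial_{A_{kl}}\partial_{v_l}
+rb_k(u_k^2-a_k)\partial_{v_l}^2\Bigr\}f .
\end{equation}
The variances in each row of $A$ sum to at most $\varsigma^2$. For a row in $\mathcal V$, this uses $d_k\ge d_l$. Also, the variables $u_k^2-a_k$ are independent and centered, with variances $2a_k^2$. Thus each of the three coefficient arrays in \eqref{pathII} has expected squared norm at most $2\omega^2|\mathcal E|\le1/t$. Put $\Psi=nM^2/t$.

We next check concentration in case (II). Every coordinate of $u$, $A$ and $g$ has variance at most $\varsigma^2/h$, and $\E\|u\|^2$ and $\E\|g\|^2$ are at most $\varsigma^2$. For a symmetric $s\times s$ matrix with independent centered Gaussian entries, Bandeira and van Handel (2016) prove
\[
\E\|A\|\le C\Bigl\{\max_k\Bigl(\sum_l\var A_{kl}\Bigr)^{1/2}+\max_{k,l}(\var A_{kl})^{1/2}\sqrt{\log s}\Bigr\}.
\]
This is at most $C\varsigma$, since $s\le h^2$. As $\|v\|\le\|A\|\|u\|+\|g\|$, Gaussian concentration again gives $\pr_r(\mathcal N>\rho)\le Ce^{-ch}$.

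Since $u^\top v=0$, equation \eqref{betaj} becomes $\beta_j^*=r\|Au\|^2+\sqrt{1-r^2}\,g^\top Au$. Its mean is $r\omega|\mathcal E|$, and $\omega|\mathcal E|\ge\varsigma^4/16$. Given $u$, the coordinates of $Au$ are independent centered Gaussian variables. Their variances are at most $\|u\|^2/h$ and have sum $\sum_kc_ku_k^2$, with fixed $c_k\in[0,1]$. Therefore $\var\|Au\|^2\le2\E\|u\|^4/h+2\sum_ka_k^2\le C/h$. Also $\E(g^\top Au)^2=\sum_l(\omega d_l')^2\le1/h$. In both cases we have shown that, for some $\mu$ not depending on $r$,
\begin{equation}\label{prior}
\E_r\beta_j^*=\mu r,\qquad |\mu|\ge c,\qquad \var_r(\beta_j^*)\le C/h,\qquad \pr_r(\mathcal N>\rho)\le Ce^{-ch}.
\end{equation}

\emph{Step 4: distance between the mixtures.} Convolve the indicator of $\{\mathcal N\le2\rho\}$ with a smooth product kernel supported in a centered cube of Euclidean diameter $\rho/2$. The resulting function $\chi\in[0,1]$ equals one near $\{\mathcal N\le\rho\}$ and vanishes outside $\{\mathcal N\le3\rho\}$. There are $O(h^4)$ parameters, so its partial derivatives of order at most three are bounded by $Ch^6$.

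Let $q_r=\E_r\{\chi(\vartheta)\phi_\vartheta\}$. This is a sub-probability mixture of laws satisfying Assumption~\ref{as}. Apply \eqref{pathI} or \eqref{pathII} to $f=\chi\phi$ at each data point, and use the product rule. By \eqref{hermite} and $n\le M$, the terms with no derivative on $\chi$ have total $L^1$ norm at most $C\sqrt\Psi$. The other terms vanish unless $\rho<\mathcal N\le3\rho$. On that set, \eqref{hermite} bounds their $L^1$ norms by a fixed polynomial in $h$. Hence
\begin{equation}\label{L1}
\int|q_r-q_0|\le Cr\sqrt\Psi+Ch^Ce^{-ch},
\end{equation}
with constants that do not depend on $\lambda$.

\emph{Step 5: conclusion.} Take $r_*=c_0\min(1,\Psi^{-1/2})$, with $c_0\le1/2$ so small that the first term of \eqref{L1} is at most $0.01$. In case (I), $h/\Psi=s^2/(nM)\ge\lambda^2$. In case (II), $t\le s^2/2$ implies $t\ge2h^2$, so $h/\Psi\ge2\lambda^3$. In both cases $r_*^2h\ge c_0^2\lambda$.

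For $r\in\{0,r_*\}$, let $I_r$ be the interval with center $\mu r$ and radius $|\mu|r_*/4$. By \eqref{prior} and \eqref{L1}, we can fix $\lambda$ so large that
\[
\int|q_{r_*}-q_0|\le0.02,\qquad \pr_r(\chi=1,\ \beta_j^*\in I_r)\ge0.98\quad(r=0,r_*).
\]
An interval with coverage $3/4$ then meets $I_r$ with $q_r$-mass at least $0.735$. It therefore meets both $I_0$ and $I_{r_*}$ with $q_0$-mass at least $0.45$. Its worst-case expected length is at least $0.45|\mu|r_*/2$. Thus $\mathcal L_{1/4}^2\ge c\min(1,1/\Psi)$ in each case. \qed

\subsection{Proofs of Theorem~\ref{th:rate} and Corollary~\ref{co:nec}}

The lower bound in Theorem~\ref{th:rate} is contained in Theorem~\ref{th:low}. For the upper bound, note that $m\ge M/2$ and $(1-\eta)m\ge(1-3\eta)M$. If a load has $w_j\le n$, Theorem~\ref{th:inf}(a) applies. Otherwise use $|\beta_j^*|\le\sqrt\kappa$. So every load bounds $\mathcal R$ and $\mathcal L_\alpha^2$ by a constant times $\min(1,w_j/n)$. Cases (a), (b) and (d) follow from parts (c), (b) and (a) of Lemma~\ref{le:load}, respectively.

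For case (c) we first localize, as in NLNR. If $S\supseteq\Xi_j$, the $j$th column of $\Sigma_{S,S}^{-1}$ is the restriction of $\Theta_j$. Thus $\beta_j^*$ is also the coefficient of $\X_j$ in the regression of $\Y$ on $\X_S$. Let $G'$ join two vertices of $S$ when they are adjacent in $G$ or adjacent to a common component of $G-S$. By the Schur complement formula, $(\X_S,\Y)$ satisfies Assumption~\ref{as} for $G'$. We choose $S$ by the protrusion argument of parameterized complexity (Bodlaender et al., 2016).

Take a rooted tree decomposition of $G$ whose bags have size at most $b\le cM+1$. Assign each vertex of $\Xi_j$ to one node whose bag contains it. Working from the leaves, give each node a count: the number of vertices assigned to it, plus the counts of its unmarked children. Mark the node if its count is at least $b$. At most $|\Xi_j|/b$ nodes are marked. Mark their pairwise least common ancestors as well, which at most doubles this number. Each component $T$ of unmarked nodes now has fewer than $b$ assigned vertices and is adjacent to at most two marked nodes.

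Let $S$ be the union of $\Xi_j$ and the marked bags, so that $|S|\le3|\Xi_j|$. Let $Q_T$ consist of the vertices assigned to $T$ and the marked bags adjacent to $T$, so that $|Q_T|\le3b$. The bags containing any one vertex form a subtree. Hence every vertex of $S$ occurring in a bag of $T$ belongs to $Q_T$. Each component of $G-S$ occurs within a single $T$, so all its neighbors in $S$ lie in $Q_T$. Contracting each $T$ to one node with bag $Q_T$ therefore gives a tree decomposition of $G'$. It follows that $d(G')<3b\le m/(2\Lambda)$ for small $c$. Lemma~\ref{le:load}(c), applied to $G'$, gives $w_j\le1+6\Lambda(s_j+1)/m$. This proves Theorem~\ref{th:rate}.

For Corollary~\ref{co:nec}, we have $d(G_S)\le d(G_0)+1$, so Theorem~\ref{th:rate}(a) with $\gamma=1$ gives the upper bound. The choice $S=\emptyset$ gives $\Delta(G_0)\ge c$, which settles the lower bound when $d=d(G_0)<M$. If $d\ge M$, choose $S$ such that $G_0[S]$ has minimum degree $d$. Then $|S|>M$ and $t_j\ge d|S|/2$. Theorem~\ref{th:low} gives
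\[
\Delta(G_0)\ge\frac{c\min\{1,\ d|S|/(2nM^2)\}}{2|S|/(nM)}\ge\frac c4\min\Bigl\{\frac{nM}{p},\ \frac dM\Bigr\}.
\]
This completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44, 2479--2506.
\item Bodlaender, H. L., Fomin, F. V., Lokshtanov, D., Penninkx, E., Saurabh, S. and Thilikos, D. M. (2016). (Meta) kernelization. \emph{Journal of the ACM}, 63(5), article 44.
\item Boyle, E. A., Li, Y. I. and Pritchard, J. K. (2017). An expanded view of complex traits: from polygenic to omnigenic. \emph{Cell}, 169, 1177--1186.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Annals of Statistics}, 50(2). arXiv:1802.09117.
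\item Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scandinavian Journal of Statistics}, 20, 263--270.
\item Chen, K. and Zhang, Y. (2023). Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra and its Applications}, 473, 261--283.
\item Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli}, 24, 386--407.
\item Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Review}, 53, 217--288.
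\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Annals of Statistics}, 6, 473--484.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6, 695--709.
\item Katz, L. (1953). A new status index derived from sociometric analysis. \emph{Psychometrika}, 18, 39--43.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Liang, F., Xue, J. and Jia, B. (2022). Markov neighborhood regression for high-dimensional inference. \emph{Journal of the American Statistical Association}, 117, 1200--1214.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
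\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\item Wiesel, A., Eldar, Y. C. and Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. \emph{IEEE Transactions on Signal Processing}, 58, 1482--1492.
\item Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.
\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electronic Journal of Statistics}, 12, 3312--3364.
\end{list}

\end{document}
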